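# Finding a Stackelberg Equilibrium When Followers Hide Their Externalities: Near-Tight Bounds for Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader faces $k$ followers who play a strongly monotone game in $N$ variables. Each follower reports how its cost changes with its own strategy and with the leader's, but withholds some of its *externalities*, the derivatives with respect to the other followers' variables. The withheld derivatives form a network $S$. We determine, for every $S$ and up to factors logarithmic in $N$, how many gradient queries are needed to find an $\epsilon$-stationary Stackelberg equilibrium. Deterministic algorithms need $\tilde\Theta((k+|S|)\epsilon^{-2})$ queries. Randomized algorithms need $\tilde\Theta((k+W(S))\epsilon^{-2})$, where $W(S)$ is the maximum of $\sum_i(\sum_j a_{ij}^{1/3})^{3/2}$ over the fractional matchings $a$ of the network. The largest possible gain from randomization is a factor $\tilde\Theta(k^{1/3})$. When $k\ge2$ and all externalities are hidden, both complexities are $\Theta(kN\epsilon^{-2})$, with no logarithmic gap. Dimension-free guarantees are therefore impossible in that model, even for two followers.

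## 1 Introduction

A leader who sets tolls or prices affects each follower in two ways: directly, and through the reactions of the other followers. Classical hypergradient methods compute both effects from second derivatives of the followers' costs. Fully first-order methods aim to use gradients alone.

With several followers, a gradient has three parts. Follower $i$, with cost $g_i$, uses $\nabla_{y_i}g_i$ to play the game. It can also report its sensitivity $\nabla_xg_i$ to the announced policy. The third part, $\nabla_{y_{-i}}g_i$, measures how much every rival's action hurts it. The follower never needs this part, and may be unable or unwilling to supply it.

The multiple-follower method of Niu, Wang and Ziani [1] asks only for the first two parts, and comes with a stated dimension-free bound of $O(k^2\epsilon^{-6-\alpha})$. Its update omits the indirect effect, however (Section 3). Ho, Niu, Vitercik and Wang [2] recover that effect. They do so from the first two parts when the game's Jacobian is symmetric, and they use the third part otherwise. This raises the question we study: *are the externalities necessary, and what does it cost to do without a given set of them?*

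### 1.1 Our Contributions

- First, we show that hiding all externalities makes the query complexity $\Theta(kN\epsilon^{-2})$. This holds for every $k\ge2$ and every choice of follower dimensions. For scalar followers it equals $\Theta(k^2\epsilon^{-2})$.
- Second, we give an algorithm for any hidden network $S$. It maintains a table with one entry per hidden derivative, and samples entries at rates set by an optimal fractional matching. It uses $O((k\log(3N)+W(S))\epsilon^{-2})$ queries. With nothing hidden, this is a factor $k$ below the $\tilde O(k^2\epsilon^{-2})$ bound of [2], up to logarithms.
- Third, we prove that this algorithm is optimal on every network up to logarithmic factors. Recomputing the whole table at each step is likewise optimal among deterministic algorithms.

### 1.2 Related Work

The relevant work concerns (i) Stackelberg games, (ii) variance reduction, and (iii) oracle lower bounds.

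**Stackelberg Games.** For one follower, penalty methods [3] attain $\tilde O(\epsilon^{-2})$ queries [4]. For several followers, [2] gives $O(k\epsilon^{-2})$ with a symmetric Jacobian and $\tilde O(k^2\epsilon^{-2})$ in general. That paper identifies the transposed Jacobian as the obstacle for its symmetric-case method. We show that the obstacle binds every algorithm. Other approaches propagate equilibrium sensitivities [5] or treat the followers as a black box [6]. We know of no earlier lower bound that depends on the interaction network.

**Variance Reduction.** Our outer loop tracks an adjoint vector as in [7], with finite differences in place of Hessian products as in [8]. Each table entry follows the reset-or-correct recursion of SARAH and PAGE [9, 10]. Tables of Jacobian entries also appear in zeroth-order finite-sum optimization [11]. The new step is to use the spectral bound on the game's Jacobian, through fractional matchings, to choose the sampling rates.

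**Lower Bounds.** Solving a linear system without transpose products can take dimension-many queries [12]; see also [13]. Xia and Yuan [14] prove that finding a stationary point of one function on $\mathbb R^d$ takes $\Omega(d\epsilon^{-2})$ exact values when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. A deterministic counterpart appears in [15].

Our hard games use the hidden chain and radial clipping of [16], and a smoothed progress indicator in the spirit of [17]. As in [14], each link of the chain is gated by a secret vector in a separate workspace. We distribute that secret over the edges of an arbitrary network, subject to a spectral norm constraint. Our bounds do not require $N$ to grow with $1/\epsilon$.

## 2 Preliminaries

Vector norms are Euclidean and matrix norms are spectral.

### 2.1 Stackelberg Game with Monotone Followers

The leader chooses $x\in\mathbb R^{n_0}$ and has cost $f(x,y)$. Follower $i\in[k]$ chooses $y_i\in\mathbb R^{n_i}$ and has cost $g_i(x,y)$. Put $N=\sum_{i=1}^kn_i$ and $\Lambda=\ln(3N)$. We write $y^j$ for the $j$th scalar coordinate of $y\in\mathbb R^N$.

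Let $V_i=\nabla_{y_i}g_i$ and $V=(V_1,\dots,V_k)$. A single constant $\ell\ge1$ controls all regularity.

**Assumption 1 (Strong monotonicity).** For every $x$, the map $V(x,\cdot)$ is $\ell$-Lipschitz and $(1/\ell)$-strongly monotone.

The followers then have a unique equilibrium $y^*(x)$, the zero of $V(x,\cdot)$. Define
$$F(x)=f(x,y^*(x)),\qquad H_x(x)=D_xV(x,y^*(x)),\qquad H_y(x)=D_yV(x,y^*(x)).$$

**Assumption 2 (Smoothness).** The maps $\nabla f$, $\nabla g_i$ and $\nabla^2g_i$ are $\ell$-Lipschitz in $(x,y)$. The maps $H_x$ and $H_y$ are bounded by $\ell$ and $\ell$-Lipschitz in $x$.

**Assumption 3 (Boundedness).** $\|\nabla f\|\le\ell$, $F(0)-\inf F\le\ell$, and $\|y^*(0)\|\le\ell$.

The first sentence of Assumption 2 is the smoothness assumption of [1]. The second makes the smoothness of $F$ independent of $k$. It follows, with a larger constant, from the joint Lipschitz conditions on $V$ and $DV$ in [2].

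**Definition 2.1.** A pair $(x,y)$ is an *$\epsilon$-stationary Stackelberg equilibrium* if $\|\nabla F(x)\|\le\epsilon$ and no follower can lower its cost by more than $\epsilon$ by deviating.

### 2.2 Hidden Externalities

**Definition 2.2.** A *hidden network* is a set $S\subseteq[k]\times[N]$ of pairs $(i,j)$ such that coordinate $j$ does not belong to follower $i$. A *query* names a player and a point $(x,y)$. The leader returns $f$ and $\nabla f$. Follower $i$ returns $g_i$ and all its first partial derivatives, except $\partial g_i/\partial y^j$ for $(i,j)\in S$.

The largest network, $S_{\rm all}$, has $(k-1)N$ pairs. It corresponds to the information used in [1].

Let $Q^{\rm det}(S,\epsilon)$ be the least number of queries with which a deterministic algorithm finds an $\epsilon$-stationary Stackelberg equilibrium of every game satisfying Assumptions 1–3, whatever the leader's dimension $n_0$. Define $Q^{\rm ran}(S,\epsilon)$ in the same way for randomized algorithms with success probability $2/3$. Algorithms know $S$, $\ell$, $\epsilon$ and the dimensions.

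## 3 Stackelberg Games with Hidden Externalities

Implicit differentiation gives
$$\nabla F(x)=\nabla_xf-H_x^\top v^*(x),\qquad v^*(x)=H_y^{-\top}\nabla_yf,\tag{1}$$
with derivatives of $f$ taken at $(x,y^*(x))$. The indirect effect enters through the off-diagonal blocks of $H_y$.

These blocks cannot be ignored. Take
$$g_1=\tfrac12(y_1-x)^2+\tfrac12x^2,\qquad g_2=\tfrac12(y_2-y_1)^2+\tfrac12x^2,\qquad f=\tfrac12x^2+y_2 .$$
Then $y^*(x)=(x,x)$ and $F'(x)=x+1$. The method of [1] sets $z=y^*(x)$, minimizes $f(x,y)+\lambda\sum_i[g_i(x,y_i,z_{-i})-g_i(x,z)]$ over $y$, and differentiates in $x$ with $z$ held fixed. The minimizer is $(x,x-1/\lambda)$ and the resulting direction is $x$, for every $\lambda$. The method therefore rests at $x=0$, where $F'=1$. This agrees with the remark in [2] that the earlier approach needs a block-diagonal Jacobian.

The following quantity measures the cost of recovering the missing blocks.

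**Definition 3.1 (Width).** A *fractional matching* of $S$ is a nonnegative array $(a_{ij})_{(i,j)\in S}$ whose row sums and column sums are at most $1$. The *width* of $S$ is
$$W(S)=\max_a\ \sum_i\Big(\sum_{j:(i,j)\in S}a_{ij}^{1/3}\Big)^{3/2}.$$

**Theorem 3.2.** There are universal constants $\ell_0,c>0$ such that the following holds for $\ell\ge\ell_0$, with $C$ depending only on $\ell$. For every hidden network $S$ and every $\epsilon\le ck^{-1/3}\Lambda^{-2}$,
$$c\Lambda^{-2}(k+|S|)\ \le\ \epsilon^2Q^{\rm det}(S,\epsilon)\ \le\ C(k\Lambda+|S|),$$
$$c\Lambda^{-2}(k+W(S))\ \le\ \epsilon^2Q^{\rm ran}(S,\epsilon)\ \le\ C(k\Lambda+W(S)).$$
If $k\ge2$ and $S=S_{\rm all}$, both complexities lie between $ckN\epsilon^{-2}$ and $CkN\epsilon^{-2}$ for all $\epsilon\le c$.

The lower bounds hold even if each $g_i$ depends on other followers only through its hidden coordinates. Thus $S$ may also be read as the interaction network of a game in which no externality is reported.

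**Lemma 3.3.** Every network satisfies $W(S)\le|S|\le k^{1/3}(k+W(S))$. If every follower occurring in $S$ has degree $m$ and every coordinate occurring in $S$ has degree $m'$, then $W(S)=|S|\min\{1,\sqrt{m/m'}\}$.

*Proof.* Let $m_i$ be the degree of follower $i$. By Hölder's inequality, row $i$ contributes at most $m_i(\sum_ja_{ij})^{1/2}\le m_i$.

The matching $a_{ij}=1/\max\{m_i,k\}$ gives $W\ge\sum_im_i\min\{1,\sqrt{m_i/k}\}$. Considering $m_i\le k^{1/3}$ and $m_i>k^{1/3}$ separately shows that $1+m_i\min\{1,\sqrt{m_i/k}\}\ge m_ik^{-1/3}$.

In the biregular case there are $|S|/m$ rows, and $\sum a_{ij}\le|S|/\max\{m,m'\}$. The Hölder bound and Cauchy–Schwarz give the upper bound, and $a_{ij}=1/\max\{m,m'\}$ attains it. ∎

For scalar followers this yields the following values of $\epsilon^2Q$, up to logarithms.

| Network | Deterministic | Randomized |
|---|---|---|
| Complete | $k^2$ | $k^2$ |
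| Any $m$-regular graph | $km$ | $km$ |
| $m\le k/2$ hubs that affect all other followers | $km$ | $k+m^{3/2}\sqrt k$ |

By Lemma 3.3, randomization saves at most a factor $\tilde O(k^{1/3})$. A network with $k^{1/3}$ hubs attains this factor.

## 4 The Matching-Based Method

In Sections 4 and 5, the constants $C$ and $O(\cdot)$ depend only on $\ell$. We write $W=W(S)$.

### 4.1 Reformulation

By (1), it suffices to make both $H_y^\top v-\nabla_yf$ and $\nabla_xf-H_x^\top v$ small. Let $H_{x,i}$ and $H_{y,i}$ be the block rows belonging to follower $i$. Suppose $\|y-y^*(x)\|\le\delta$ and $\|v\|\le\ell^2$. Since $\nabla^2g_i$ is symmetric and Lipschitz,
$$\frac{\nabla g_i(x,y_i+\delta v_i,y_{-i})-\nabla g_i(x,y)}{\delta}=\big(H_{x,i}^\top v_i,\ H_{y,i}^\top v_i\big)+O(\delta).\tag{2}$$
Two queries reveal all entries of (2) except the hidden ones. A hidden entry $c_{ij}=(H_{y,i}^\top v_i)_j$ costs one further query:
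$$\tilde c_{ij}:=\frac{\langle v_i,\ V_i(x,y+\delta\mathbf e_j)-V_i(x,y)\rangle}{\delta}=c_{ij}+O(\delta).\tag{3}$$
The task is to track the entries (3) while evaluating few of them.

### 4.2 Algorithm

**Intuition.** The squared entries of a matrix of norm at most one form a fractional matching. So the hidden entries cannot all change quickly at once. The algorithm does not know which matching describes the current change, but one set of sampling rates works for all of them.

**Lemma 4.1.** There are positive numbers $\tau_{ij},\pi_{ij}$, for $(i,j)\in S$, such that $\sum_S\tau_{ij}=W$, each nonempty row of $\pi$ sums to $1$, and
$$\sum_{(i,j)\in S}\frac{a_{ij}}{\tau_{ij}\pi_{ij}}\le W\quad\text{for every fractional matching }a.$$

*Proof.* Let $a^*$ attain $W$. Suppose one of its entries is zero. Mixing $a^*$ with the constant matching $1/|S|$, with weight $\theta$, gives value at least $(1-\theta)^{1/2}W+(\theta/|S|)^{1/2}$. This exceeds $W$ for small $\theta$. Hence $a^*>0$.

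Put $\rho_i=\sum_j(a^*_{ij})^{1/3}$, $\tau_{ij}=\rho_i^{1/2}(a^*_{ij})^{1/3}$ and $\pi_{ij}=(a^*_{ij})^{1/3}/\rho_i$. The two normalizations are immediate. The objective has partial derivatives $1/(2\tau_{ij}\pi_{ij})$ at $a^*$. First-order optimality gives $\sum a_{ij}/(\tau_{ij}\pi_{ij})\le\sum a^*_{ij}/(\tau_{ij}\pi_{ij})=W$. ∎

**Algorithm.** Let $\Pi$ be the projection onto the ball of radius $\ell^2$, and let $\tilde c_{ij,t}$ denote (3) at $(x_t,y_t,v_t)$. *Gradient play* is the iteration $y\leftarrow y-\ell^{-3}V(x,y)$.

> **Algorithm 1.** Input: $T$ and $\alpha$. Set $\delta=N^{-3}T^{-1/2}$, $x_0=0$, $v_0=0$ and $\hat c_{ij,0}=0$. Compute $y_0$ within $\delta$ of $y^*(0)$ by gradient play. For $t=0,\dots,T-1$:
>
> 1. Sum the left side of (2) at $(x_t,y_t,v_t)$ over $i$, using $\hat c_{ij,t}$ for each hidden entry. Call the result $(h^x_t,h^y_t)$.
> 2. Set $G_t=\nabla_xf(x_t,y_t)-h^x_t$ and $R_t=h^y_t-\nabla_yf(x_t,y_t)$.
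> 3. Set $x_{t+1}=x_t-\alpha^2G_t$ and $v_{t+1}=\Pi(v_t-\alpha R_t)$.
> 4. Starting at $y_t$, compute $y_{t+1}$ within $\delta$ of $y^*(x_{t+1})$ by gradient play.
> 5. Set $\beta_{i,t}=\|v_{i,t+1}-v_{i,t}\|^2+\|v_{i,t}\|^2\|x_{t+1}-x_t\|^2$ and $\beta_t=\sum_i\beta_{i,t}$. With $0/0=0$, set
> $$p_{ij}=\min\{1,\tau_{ij}+N^{-2}\},\qquad q_{ij,t}=\min\{1,W\pi_{ij}\beta_{i,t}/\beta_t+N^{-2}\}.$$
> 6. Treat each $(i,j)\in S$ independently. With probability $p_{ij}$, *reset* the entry to $\tilde c_{ij,t+1}$. If it is not reset, then with probability $q_{ij,t}$, *correct* it by adding $(\tilde c_{ij,t+1}-\tilde c_{ij,t})/q_{ij,t}$. The resulting value is $\hat c_{ij,t+1}$.
>
> Output $(x_t,y_t)$ for a uniformly random $t<T$.

The *deterministic variant* resets every entry at every step. It outputs the iterate that minimizes $\|G_t\|^2+\|R_t\|^2$.

## 5 Convergence Analysis

**Theorem 5.1.** Let $\epsilon\le1$. For a suitable $\alpha=\alpha(\ell)$ and $T=O(\epsilon^{-2})$, Algorithm 1 finds an $\epsilon$-stationary Stackelberg equilibrium within $O((k\Lambda+W)\epsilon^{-2})$ queries, with probability at least $2/3$. The deterministic variant always finds one, using $O((k\Lambda+|S|)\epsilon^{-2})$ queries.

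### 5.1 Proof Outline

For a random sequence $Z$, write $[Z]=(\frac1T\sum_{t<T}\mathbb E\|Z_t\|^2)^{1/2}$. Define the adjoint error and the residual error by
$$d_t=v_t-v^*(x_t),\qquad \mathrm{err}_t=R_t-H_y(x_t)^\top d_t .$$
With $e_{ij,t}=\hat c_{ij,t}-\tilde c_{ij,t}$, equations (1)–(3) and the choice of $\delta$ give
$$G_t=\nabla F(x_t)-H_x(x_t)^\top d_t+O(T^{-1/2}),\qquad \mathrm{err}_t=\sum_{(i,j)\in S}e_{ij,t}\mathbf e_j+O(T^{-1/2}).\tag{4}$$

By Lemma B.1, $F$ is $C$-smooth. For small $\alpha$, the descent inequality therefore reads
$$F(x_{t+1})\le F(x_t)-\tfrac{\alpha^2}2\|\nabla F(x_t)\|^2-\tfrac{\alpha^2}4\|G_t\|^2+\tfrac{\alpha^2}2\|G_t-\nabla F(x_t)\|^2 .$$
Summing and using (4),
$$[\nabla F]^2+\tfrac12[G]^2\le C\big([d]^2+\alpha^{-2}T^{-1}\big).\tag{5}$$
It remains to bound $[d]$ by a small multiple of $[G]$, plus a vanishing term.

### 5.2 Error Decomposition

**Lemma 5.2 (Table error).** $[\mathrm{err}]\le C(\alpha[R]+\alpha^2[G]+T^{-1/2})$.

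*Proof.* For the deterministic variant, $e_{ij,t}=0$ and (4) suffices. Otherwise let $\tilde\Delta_{ij,t}=\tilde c_{ij,t+1}-\tilde c_{ij,t}$. Both this quantity and $q_{ij,t}$ are determined before the coins of step 6 are tossed. With independent Bernoulli variables $X,Y$ of means $p_{ij},q_{ij,t}$,
$$e_{ij,t+1}=(1-X)\big(e_{ij,t}+(Y/q_{ij,t}-1)\tilde\Delta_{ij,t}\big),\qquad e_{ij,0}=0 .$$
For distinct pairs, each step multiplies $\mathbb E[e_{ij,t}e_{i'j',t}]$ by the constant $(1-p_{ij})(1-p_{i'j'})$. So these cross moments stay zero. For a single pair,
$$\mathbb Ee_{ij,t+1}^2=(1-p_{ij})\Big(\mathbb Ee_{ij,t}^2+\mathbb E\big[(q_{ij,t}^{-1}-1)\tilde\Delta_{ij,t}^2\big]\Big).$$
Put $\omega_{ij,t}=(p_{ij}^{-1}-1)(q_{ij,t}^{-1}-1)$. Summing over time and over pairs gives
$$\sum_{t<T}\mathbb E\Big\|\sum_Se_{ij,t}\mathbf e_j\Big\|^2\le\sum_{t<T}\mathbb E\sum_S\omega_{ij,t}\tilde\Delta_{ij,t}^2.\tag{6}$$

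By (3), $\tilde\Delta_{ij,t}=\Delta_{ij,t}+O(\delta)$, where $\Delta_{ij,t}$ is the $j$th entry of
$$(v_{i,t+1}-v_{i,t})^\top H_{y,i}(x_{t+1})+v_{i,t}^\top\big(H_{y,i}(x_{t+1})-H_{y,i}(x_t)\big).$$
If a matrix with block rows $B_i$ has norm at most one, and the $\theta_i$ are unit vectors, then the matrix with rows $\theta_i^\top B_i$ has norm at most one. Its squared entries form a fractional matching. Applying this to both terms and using Assumption 2 gives fractional matchings $a',a''$ with
$$\Delta_{ij,t}^2\le2\ell^2\beta_{i,t}(a'_{ij}+a''_{ij}).$$
We always have $\omega_{ij,t}\le N^4$. When $\beta_{i,t}>0$ we also have $\omega_{ij,t}\le\beta_t/(W\beta_{i,t}\tau_{ij}\pi_{ij})$. Lemma 4.1 now yields
$$\sum_S\omega_{ij,t}\tilde\Delta_{ij,t}^2\le8\ell^2\beta_t+CN^6\delta^2=8\ell^2\beta_t+C/T .$$
Finally, $\beta_t\le\alpha^2\|R_t\|^2+\ell^4\alpha^4\|G_t\|^2$. Substitute into (6) and (4). ∎

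**Lemma 5.3 (Adjoint error).** If $\alpha\le\ell^{-3}$, then $[d]\le C([\mathrm{err}]+\alpha[G]+\alpha^{-1}T^{-1/2})$.

*Proof.* Assumption 1 gives $\|I-\alpha H_y^\top\|\le1-\alpha/(2\ell)$. By Lemma B.1, $v^*$ is $C$-Lipschitz and is fixed by $\Pi$. Hence
$$\|d_{t+1}\|\le\big(1-\tfrac{\alpha}{2\ell}\big)\|d_t\|+\alpha\|\mathrm{err}_t\|+C\alpha^2\|G_t\| .$$
Since $\|d_0\|\le\ell^2$, Minkowski's inequality gives $[d]\le\ell^2T^{-1/2}+(1-\frac\alpha{2\ell})[d]+\alpha[\mathrm{err}]+C\alpha^2[G]$. Rearrange. ∎

*Proof of Theorem 5.1.* We have $[R]\le\ell[d]+[\mathrm{err}]$. Lemmas 5.2 and 5.3 then give $[\mathrm{err}]\le C(\alpha[\mathrm{err}]+\alpha^2[G]+T^{-1/2})$. For small $\alpha$ the first term can be absorbed, so
$$[d]+[R]\le C(\alpha[G]+\alpha^{-1}T^{-1/2}).$$
Insert this into (5) and fix $\alpha$ small enough to absorb $[G]^2$. We obtain $[\nabla F]+[G]+[R]=O(T^{-1/2})$.

*Accuracy.* For a suitable $T=O(\epsilon^{-2})$, the random output has $\|\nabla F\|\le\epsilon$ with probability at least $5/6$. In the deterministic variant, (4) gives $\|\nabla F(x_t)\|\le\|G_t\|+\ell^2\|R_t\|+O(T^{-1/2})$, so its output also qualifies. Each $g_i$ is $(1/\ell)$-strongly convex in $y_i$. A deviation therefore gains at most $\frac\ell2\|V_i\|^2\le\ell^3\delta^2/2\le\epsilon$.

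*Cost.* Steps 1 and 2 use $2k+1$ queries. Step 6 uses $O(\sum_S(p_{ij}+q_{ij,t}))=O(W+1)$ queries in expectation, or $O(|S|)$ in the deterministic variant.

A round of gradient play costs $k$ queries and multiplies the squared distance to equilibrium by at most $1-\ell^{-4}$. Step 4 starts within the known distance $\delta+\ell^2\alpha^2\|G_t\|$, so it takes $O(\log(2+\|G_t\|/\delta))$ rounds. By Jensen's inequality, the average is $O(\log(2+[G]/\delta))=O(\Lambda)$. Computing $y_0$ takes $O(\log(3NT))$ rounds.

Stopping the randomized algorithm at six times its expected-cost bound adds at most $1/6$ to its failure probability. ∎

## 6 Lower Bounds

In this section and its appendix proofs, all constants are universal. We first hide one vector in the network. We then build a game that forces an algorithm to find many such vectors in sequence. Omitted proofs are in Appendix A.

### 6.1 Hiding One Key

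A *design* consists of a bipartite graph $E\subseteq I\times J$ without isolated vertices, a positive vector $b\in\mathbb R^I$ with $\|b\|\le1$, and a number $\gamma\in(0,1]$. We use two kinds.

- In a *network design*, $E\subseteq S$, and no coordinate in $J$ belongs to a follower in $I$.
- In the *diagonal design*, $I=J=[k]$, $E=\{(i,i)\}$ and $b_i=k^{-1/2}$. Here $J$ is only an index set.

Let $M=|E|$ and $\nu=M/\max_{j\in J}\deg_j$, where degrees are taken in $E$. The design is *spread* if $Me^{-\nu/8}\le1/100$. In that case $M\ge\nu>32$, and we put $q=\lfloor M/32\rfloor\ge M/64$.

The *key* of a matrix $A\in\mathbb R^{I\times J}$ is $u=A^\top b/\gamma$. The matrix is *admissible* if it is supported on $E$, $\|A\|\le1$ and $\|u\|\le2$.

The *guessing game* has at most $q$ rounds. In each round a player names a guess $w\in\mathbb R^J$, a row $i$ and a vector $z$, and then learns $\langle A_i,z\rangle$. A guess is a *hit* if $\|w-u\|\le1/2$.

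**Lemma 6.1 (Random keys).** Take a spread design. Let $A_{ij}=\gamma\xi_{ij}/(b_i\sqrt M)$ on $E$, with independent standard Gaussians $\xi_{ij}$, and suppose $\mathbb E\|A\|\le1/4$. If $A$ is conditioned to be admissible, then every player scores a hit with probability at most $1/100$.

**Lemma 6.2 (Adversarial keys).** Take a spread design with $\gamma=1$ and $b_i=\sqrt{m_i/M}$, where $m_i$ is the degree of row $i$. For any sequence of at most $q$ moves, some admissible matrix makes every answer zero and no guess a hit.

The next lemma connects these designs to the width.

**Lemma 6.3 (Extracting a design).** Every nonempty $S$ has a network design, and a number $\gamma_0\le1$ with $\gamma=c\gamma_0/\sqrt\Lambda$, such that the Gaussian matrix of Lemma 6.1 satisfies $\mathbb E\|A\|\le1/4$ and
$$M\gamma_0\ge cW(S)\Lambda^{-3/2}.$$
There is a universal $C_0$ such that this design is spread whenever $M\gamma_0\ge C_0k$.

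### 6.2 The Hard Game

Fix the following smooth functions.

- $\Phi:\mathbb R\to\mathbb R$ has $\Phi(0)=0$ and $0\le\Phi'\le1$. Its derivative is $1$ on $(-\infty,-1]\cup[1,2]$ and $0$ on $[-\frac12,\frac12]\cup[3,\infty)$.
- $\psi:\mathbb R\to[0,\pi/2]$ is $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$.
- $\sigma:\mathbb R\to[-50,50]$ is the identity on $[-25,25]$. Its derivative has compact support and $|\sigma'|\le1$.
- $\lambda,\kappa:\mathbb R^J\to[0,1]$ are radial and nonincreasing in the radius. The gate $\lambda$ is $1$ up to radius $1/4$ and $0$ from radius $1/2$. The cutoff $\kappa$ is $1$ up to radius $12$ and $0$ from radius $24$, with $\|\nabla\kappa\|\le1/6$.

Let $h_R$ be the Huber function: $h_R(0)=0$, and $\nabla h_R$ is the projection onto the ball of radius $R$. Let $P_R$ be the smooth radial clip of Lemma B.2.

Given a design and $\epsilon\le c\gamma$, set
$$r=4\epsilon/\gamma,\qquad T=\lfloor\gamma\epsilon^{-2}\rfloor,\qquad R=12B\sqrt T,$$
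where the constant $B$ is fixed below. Write the leader's strategy as $x=r(\zeta,w)$, with $\zeta\in\mathbb R^{d_0}$ and $w\in\mathbb R^J$.

The game depends on admissible matrices $A_1,\dots,A_T$, with keys $u_1,\dots,u_T$, and on orthonormal vectors $U_1,\dots,U_T\in\mathbb R^{d_0}$. Define
$$s_t=\langle U_t,P_R(\zeta)\rangle,\qquad \chi_t(s)=\sin^2\psi(s_{t-1})\prod_{n=t}^T\cos^2\psi(s_n),$$
omitting the sine factor for $t=1$. The weight $\chi_t$ selects the stage just after the last large coordinate of $s$.

**Followers.** In a network design put $z=(y^j/r)_{j\in J}$, and in the diagonal design put $z=w$. Let $y_{i,1}$ be the first coordinate of $y_i$. For $i\in I$, set
$$g_i=\tfrac12\|y_i\|^2-r^3\sigma(y_{i,1}/r)\,\phi_i,\qquad \phi_i=\kappa(w)\sum_t\chi_t(s)\,\sigma(\langle A_{t,i},z\rangle).$$
For $i\notin I$, set $g_i=\frac12\|y_i\|^2-\sum_jrw_jy^j$, summing over the $j\in J$ that belong to $i$. These followers copy the leader's $w$ into $z$.

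**Leader.** Set $f=\gamma r^2f_0-\sum_{i\in I}b_iy_{i,1}$, where
$$f_0=\tfrac14h_R(\zeta)+h_{12}(w)-B\sum_t\Phi(s_t)-\sum_t\chi_t(s)\lambda(w-u_t)(50+\sigma(s_t)).$$
Finally define
$$K(s,w)=\sum_t\chi_t(s)\big[\lambda(w-u_t)(50+\sigma(s_t))+\kappa(w)\langle u_t,w\rangle\big].$$
By Lemma B.3, $K$ and its first three derivatives are universally bounded. Choose a universal $B$ with $\|\nabla K\|\le B-1$.

In stage $t$, the followers' response pulls $w$ toward $u_t$. The next direction $U_t$ becomes visible only when $w$ gets there.

**Lemma 6.4 (Regularity).** The game satisfies Assumptions 1–3 with a universal $\ell_0$. Moreover, $F(x)=\gamma r^2\hat F(\zeta,w)$, where
$$\hat F=\tfrac14h_R(\zeta)+h_{12}(w)-B\sum_t\Phi(s_t)-K(s,w).$$

**Lemma 6.5 (No early stationary point).** If $s_T<1$, then $\|\nabla F(x)\|>\epsilon$.

*Proof.* Since $\nabla F=4\epsilon\nabla\hat F$, we must show $\|\nabla\hat F\|>1/4$. If $\|\zeta\|\ge R$, then $\|\nabla_\zeta\hat F\|\ge3B\sqrt T-B\sqrt T-B\ge1$. Otherwise $P_R$ is locally the identity, and
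$$\langle U_t,\nabla_\zeta\hat F\rangle=s_t/4-B\Phi'(s_t)-\partial_{s_t}K.\tag{7}$$
If some $s_t$ lies in $(-\infty,-1]\cup[1,2]$, then (7) is at most $-1/2$.

In the remaining case every $s_n$ lies in $(-1,1)\cup(2,\infty)$. Let $t$ be the least index with $s_t,\dots,s_T\in(-1,1)$. Near $s$, we have $\chi_t=1$ and all other weights vanish. There are three possibilities.

- If $\|w-u_t\|\le1/4$, then $\partial_{s_t}K=1$ and (7) is at most $-3/4$.
- If $\|w-u_t\|>1/4$ and $\|w\|\le12$, then $\nabla_w\hat F=(1+\theta)(w-u_t)$ for some $\theta\ge0$. This uses the radial monotonicity of $\lambda$ and $50+\sigma\ge0$.
- If $\|w\|>12$, the gate vanishes and $\|\nabla_w\hat F\|\ge12-2-2\cdot24/6=2$. ∎

**Lemma 6.6 (Costs add across stages).** For any design and $\epsilon\le c\gamma$, we have $Q^{\rm ran}\ge c\gamma\epsilon^{-2}$. Under the hypotheses of Lemma 6.1, $Q^{\rm ran}\ge cM\gamma\epsilon^{-2}$. Under those of Lemma 6.2, $Q^{\rm det}\ge cM\epsilon^{-2}$.

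### 6.3 Proof of Theorem 3.2

The upper bounds are Theorem 5.1. For $S_{\rm all}$, note that $k\Lambda+|S|=O(kN)$.

*The term $k$.* Use the diagonal design with $\gamma=c/\sqrt\Lambda$. Then $\mathbb E\|A\|=\gamma\,\mathbb E\max_i|\xi_{ii}|\le1/4$ and $M=\nu=k$. The design is spread unless $k$ is bounded, in which case the first claim of Lemma 6.6 suffices. In both cases,
$$Q^{\rm det}\ge Q^{\rm ran}\ge ck\Lambda^{-1/2}\epsilon^{-2}.\tag{8}$$
This settles $S=\emptyset$.

*Randomized algorithms.* Take the design of Lemma 6.3. If $M\gamma_0<C_0k$, then $W=O(k\Lambda^{3/2})$ and (8) suffices. Otherwise the design is spread and $M\gamma\ge c(k+W)\Lambda^{-2}$. Since $M\le|S|$, Lemma 3.3 gives $\gamma\ge ck^{-1/3}\Lambda^{-2}$. So Lemma 6.6 applies in the stated range of $\epsilon$.

*Deterministic algorithms.* Mark each follower independently with probability $1/2$. Keep $(i,j)$ if $i$ is marked and the owner of $j$ is not. Some outcome keeps $M\ge|S|/4$ pairs, and always $\nu\ge M/k$. If $|S|\ge Ck\Lambda$ with $C$ large, this graph is spread, and Lemmas 6.2 and 6.6 give $c|S|\epsilon^{-2}$. Otherwise (8) suffices.

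*The complete network.* Let $I$ consist of the $\lfloor k/2\rfloor$ followers of smallest dimension. Let $J$ contain all coordinates of the others. Take $E=I\times J$, $b_i=|I|^{-1/2}$ and $\gamma=1/8$. Then $\nu=|J|\ge\max\{|I|,N/2\}$ and $kN/6\le M\le\nu^2$. The standard bound $\mathbb E\|\xi\|\le\sqrt{|I|}+\sqrt{|J|}$ gives $\mathbb E\|A\|\le1/4$. The design is spread unless $N$ is bounded. In either case Lemma 6.6 gives $ckN\epsilon^{-2}$. ∎

**Remark 6.7.** For the complete network, one may replace $\kappa(w)$ by $\kappa(z)$ in $\phi_i$. This changes neither $F$ nor the argument, because all derivatives in $z$ are hidden. The vector $\phi$ becomes $\kappa(z)\sum_t\chi_tA_tz$, which is bounded together with its derivatives by Lemma B.3. Then $V$ and $DV$ are globally Lipschitz with universal constants, as assumed in [2]. These games also satisfy $\|D_yV-I\|=O(\epsilon)$. Interactions of order $\epsilon$ thus already force the full cost $kN\epsilon^{-2}$.

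**Conclusion.** Up to logarithms, a deterministic leader pays one query per step for every follower and for every hidden derivative. A randomized leader pays the width of the network in place of its size. With all externalities hidden, the followers' total dimension multiplies the complexity.

**Future Work.** For general networks our bounds differ by up to a factor $\Lambda^3$, and we have not optimized the dependence on $\ell$. In the general hard games, $DV$ has a $k$-independent Lipschitz constant only along the equilibrium graph. Whether requiring this globally lowers the complexity on some networks is open. The lower bounds also use a high-dimensional leader whose cost is accessed by queries.

## A Missing Proofs

### Proof of Lemma 6.1

Regard each row $\xi_i$ as a vector in $\mathbb R^J$. The key is $u=M^{-1/2}\sum_i\xi_i$, so $\mathbb E\|u\|^2=1$. By Markov's inequality, $A$ is admissible with probability at least $1/2$.

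Work first with the unconditioned law, and fix the player's seed. Each answer is one linear measurement of one row. Condition successively on the answers that precede a guess $w$. The rows remain independent Gaussians. Their covariances are orthogonal projections $\Pi_i$, supported on the neighbors of $i$, with total rank at least $M-q$. Thus $u$ is conditionally Gaussian with covariance $\Sigma=M^{-1}\sum_i\Pi_i$, where
$$\Sigma\preceq\operatorname{diag}(\deg_j/M)\preceq I/\nu,\qquad \operatorname{tr}\Sigma\ge3/4 .$$
Whatever its conditional mean, the Gaussian integral gives
$$\Pr(\|u-w\|\le\tfrac12)\le e^{\nu/8}\,\mathbb Ee^{-\nu\|u-w\|^2/2}\le e^{\nu/8}\det(I+\nu\Sigma)^{-1/2}\le e^{\nu/8}2^{-3\nu/8}\le e^{-\nu/8}.$$
Here we used $1+\theta\ge2^\theta$ on $[0,1]$. A union bound over the guesses, followed by conditioning on admissibility, gives at most $2qe^{-\nu/8}\le1/100$. ∎

### Proof of Lemma 6.2

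Let $\Gamma=\operatorname{diag}(\deg_j)$. Let $\Pi_i$ project onto the vectors that are supported on the neighbors of $i$ and orthogonal to $\Gamma^{-1/2}z$ for every $z$ asked of row $i$. The total rank is at least $M-q$. For uniform signs $\varsigma\in\{\pm1\}^J$, set
$$A_i=m_i^{-1/2}\Gamma^{-1/2}\Pi_i\varsigma .$$
Every answer is zero. Since $\|\Pi_i\varsigma\|^2\le m_i$, we have $\|Ah\|^2\le\sum_{(i,j)\in E}h_j^2/\deg_j=\|h\|^2$. Hence $A$ is admissible.

Its key is $u=\Theta\bar u$, where $\bar u=M^{-1/2}\Gamma^{1/2}\varsigma$ is a unit vector and $\Theta=\Gamma^{-1/2}(\sum_i\Pi_i)\Gamma^{-1/2}$. Since $0\preceq\Theta\preceq I$,
$$\mathbb E\|\bar u-u\|^2\le\mathbb E\,\bar u^\top(I-\Theta)\bar u\le q/M\le1/32 .$$
So $\|u-\bar u\|\le1/4$ with probability at least $1/2$.

For each nonzero guess $w$, Hoeffding's inequality gives $\Pr(|\langle\bar u,w\rangle|>\|w\|/2)\le2e^{-\nu/8}$. Since $2qe^{-\nu/8}<1/2$, some choice of signs has $\|u-\bar u\|\le1/4$ and $\|\bar u-w\|\ge\sqrt3/2$ for all guesses. Then $\|u-w\|>1/2$ for all guesses. ∎

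### Proof of Lemma 6.3

Let $a>0$ be an optimal fractional matching. Mark followers at random as in Section 6.3, so that each pair survives with probability $1/4$. Let $\rho_i$ be the sum of $a_{ij}^{1/3}$ over the surviving pairs in row $i$. By Jensen's inequality, some outcome has $W':=\sum_i\rho_i^{3/2}\ge W/8$. Fix that outcome.

Put $b_i^2=\rho_i^{3/2}/W'$ and $\theta_{ij}=(b_i^2a_{ij})^{1/3}$. The surviving $\theta_{ij}$ sum to $(W')^{2/3}$. Sort them in decreasing order. The harmonic sum up to $|S|$ is at most $2\Lambda$, so for some $M$ the $M$th value $\theta$ satisfies $M\theta\ge(W')^{2/3}/(2\Lambda)$.

Let $E$ consist of the first $M$ pairs, restrict $b$ to its rows, and set $\gamma_0=(M\theta^3)^{1/2}$. Then
$$\gamma_0^2\le\sum_Eb_i^2a_{ij}\le1,\qquad M\gamma_0=(M\theta)^{3/2}\ge cW\Lambda^{-3/2},\qquad \frac{\gamma_0}{\sqrt M}\le b_i\sqrt{a_{ij}}\ \text{ on }E.\tag{9}$$

We use [18, Theorem 3.1]. An $m\times n$ matrix with independent centered Gaussian entries of variances $v_{ij}$ has expected norm at most
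$$C\Big(\max_i\big(\textstyle\sum_jv_{ij}\big)^{1/2}+\max_j\big(\sum_iv_{ij}\big)^{1/2}+\max_{ij}v_{ij}^{1/2}\sqrt{\log\min\{m,n\}}\Big).$$
By (9), our variances are at most $(\gamma/\gamma_0)^2a_{ij}$. Hence $\mathbb E\|A\|\le C\sqrt\Lambda\,\gamma/\gamma_0$, which is at most $1/4$ for $\gamma=c\gamma_0/\sqrt\Lambda$.

Sum the last inequality of (9) over one column and apply Cauchy–Schwarz. This gives $\deg_j\gamma_0/\sqrt M\le1$, so $\nu\ge\gamma_0\sqrt M$. Also $\nu\ge M/k$. Therefore $\nu^3\ge(M\gamma_0)^2/k$. If $M\gamma_0\ge C_0k$, then $\nu^3\ge C_0^2k$ and $M\le k\nu\le\nu^4$. For large $C_0$ it follows that $Me^{-\nu/8}\le\nu^4e^{-\nu/8}\le1/100$. ∎

### Proof of Lemma 6.4

The condition $\epsilon\le c\gamma$ makes $r$ as small as needed and gives $T\ge\gamma\epsilon^{-2}/2\ge2$.

*Individual smoothness.* By Lemmas B.2 and B.3, the nonquadratic part of $g_i$ is $r^3$ times a function of $(x/r,y/r)$ with universally bounded derivatives through order three. So the second and third derivatives of $g_i$ are bounded.

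*Monotonicity.* For $i\in I$, we have $V_{i,1}=y_{i,1}-r^2\sigma'(y_{i,1}/r)\phi_i$. The matrix $D_yV-I$ has a diagonal part with entries $-r\sigma''(y_{i,1}/r)\phi_i$. In a network design it also has the block $-r\kappa\sum_t\chi_tZ_tA_t$, where each $Z_t$ is diagonal with entries in $[-1,1]$. Since $\chi_t\ge0$ and $\sum_t\chi_t\le1$, we get $\|D_yV-I\|\le Cr\le1/2$.

*Equilibrium.* Put $\mathcal A(\zeta,w)=\kappa(w)\sum_t\chi_t(s)A_t$. Consider the point with $z=w$, with $(y_{i,1})_{i\in I}=r^2\mathcal Aw$, and with all other coordinates zero. If $\|w\|\le24$, all arguments of $\sigma$ in the followers' costs lie in $(-25,25)$. If $\|w\|>24$, then $\kappa$ vanishes nearby. In both cases,
$$(V_{i,1})_{i\in I}=(y_{i,1})_{i\in I}-r^2\mathcal Az\tag{10}$$
in a neighborhood of the point. The other components of $V$ are linear and vanish there. So the point is $y^*(x)$, and $y^*(0)=0$. The identity $A_t^\top b=\gamma u_t$ gives the formula for $F$.

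*Equilibrium Jacobians.* By (10), the nonconstant parts of $H_x$ and $H_y$ are built from $r\mathcal A$ and the map $h\mapsto r(D\mathcal A[h])w$. The function $\mathcal A$ has bounded derivatives by Lemmas B.2 and B.3, and vanishes for $\|w\|\ge24$. Both parts are therefore $r$ times a bounded Lipschitz function of $x/r$. Hence they are bounded and Lipschitz in $x$.

*The leader.* We have $\|\nabla f_0\|\le C\sqrt T$. The gradient $\nabla f_0$ is $C$-Lipschitz, since the only chain-rule term that involves $T$ is $O(\sqrt T\|D^2P_R\|)=O(1)$. So $\nabla f$ is $C$-Lipschitz and $\|\nabla f\|\le1+C\epsilon\sqrt T\le C$. Finally, $\Phi\le3$ and $K$ is bounded, so $F(0)-\inf F\le C\gamma r^2T\le16C$. ∎

### Proof of Lemma 6.6

For the first claim take $q=1$ and all $A_t=0$. For the second, draw the $A_t$ independently from the conditioned law of Lemma 6.1. In all cases let $(U_t)$ be a uniformly random orthonormal frame, independent of any other random draws. Consider an algorithm making at most $Q\le qT/2$ queries.

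*Simulation.* The *$t$-truncated game* replaces $\Phi(s_n)$ and $\psi(s_n)$ by zero for all $n\ge t$. It agrees with the true game near every point at which $|s_n|<1/2$ for all $n\ge t$.

Run the algorithm in stages, answering from the $t$-truncated game during stage $t$. A stage ends after its $q$th query, or after a query with $\|w-u_t\|\le1/2$, which we call a hit. Stop if stage $T$ ends.

In the $t$-truncated game, $\chi_n=0$ for $n>t$. Fix $(U_n,A_n)_{n<t}$ and consider a query that is not a hit.

- The leader's reply is determined, because the $t$th gate vanishes near the query.
- The reply of a follower outside $I$ is determined.
- In a network design, the reply of $i\in I$ depends only on $\langle A_{t,i},z\rangle$. Its derivatives in $z$ are hidden on $E$ and zero off $E$.
- In the diagonal design, the reply of $i$ depends only on the entry $A_{t,ii}$.

Thus, up to its first hit, stage $t$ is a play of the guessing game for $A_t$, and its replies do not depend on $U_t,\dots,U_T$.

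*Agreement with the true game.* A query or output made in stage $t$ is determined by the seed, the matrices and $U_1,\dots,U_{t-1}$. So is the event that it is made in that stage. Given these data, each $U_n$ with $n\ge t$ is a uniform unit vector in a subspace of dimension at least $d_0-T$. Since $\|P_R\|\le2R$, Chebyshev's inequality gives
$$\Pr(|s_n|\ge1/2)\le16R^2/(d_0-T).$$
Take $d_0\ge T+160R^2T(Q+1)$. With probability at least $9/10$, no such event occurs for any query or for the output. The simulated and true runs then coincide. If stage $T$ has also not ended, the output has $|s_T|<1/2$ and fails by Lemma 6.5.

*Randomized algorithms.* To finish all $T$ stages within $qT/2$ queries, at least $T/2$ stages must end in fewer than $q$ queries. This is impossible when $q=1$. Otherwise each such stage contains a hit. By Lemma 6.1 the expected number of stages with a hit is at most $T/100$, so all stages finish with probability at most $1/50$.

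The algorithm therefore fails with probability at least $1-1/10-1/50>1/3$. By averaging, it does so on some fixed game.

*Deterministic algorithms.* Answer each stage as though all measurements were zero and no hit occurred. After $q$ queries, or when the algorithm stops, choose $A_t$ by Lemma 6.2 to justify these answers. Set the matrices of unreached stages to zero.

The queries of stage $t$ and the matrix $A_t$ depend only on $U_1,\dots,U_{t-1}$. So the agreement bound holds after conditioning on these vectors alone. At most $T/2$ stages end. Some frame therefore gives a fixed game on which the algorithm fails.

In each case the complexity exceeds $qT/2\ge q\gamma\epsilon^{-2}/4$, which proves all three claims. ∎
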